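\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\step}[1]{\medskip\noindent #1.~}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries SATURATION OF LINEAR PROGRAMMING\\[10pt]
FRONTIER ESTIMATES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\noindent {\bf Abstract}\\

\noindent Bouchard, Girard, Iouditski and Nazin estimate the frontier $f$ of $N$ uniform points by the nonnegative combination of kernels, centred at the data, that lies above the sample and has least total weight. We show that this method saturates. Fix any kernel that satisfies their assumptions and is positive at the origin, take any deterministic bandwidths $h\le 1$ with $Nh/\log^5N\to\infty$, and break ties in the linear program lexicographically. Then the largest of the $L_1$ errors on the frontiers $1$, $1+x$ and $1+x^2$ is at least of order $N^{-2/3}$. If $h\to0$, the $C^2$ frontiers with $f(0)\ne f(1)$ that are estimated faster lie in a space of dimension two. If moreover the kernel meets a regularity condition, as the Gaussian and Epanechnikov kernels do, the error is at least of order $N^{-1/2}$ on every Lipschitz frontier with $f(0)\neq f(1)$. The exponent $2/3$ is exact: with the Laplace kernel and a suitable bandwidth, the program reaches the minimax rate $N^{-\beta/(1+\beta)}$ for H\"older smoothness $1\le\beta\le2$. The main tool is an identity between any three combinations of translates of a kernel, in which the kernel itself does not appear.

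\section{Introduction}

Consider $N$ independent points $(X_i,Y_i)$, uniform on
\begin{equation}\label{defS}
S\triangleq\{(x,y):\ 0\le x\le1,\ 0\le y\le f(x)\}.
\end{equation}
The recovery of the frontier $f$ from these points goes back to {\sc Geffroy}~\cite{Geff}. For H\"older smoothness $\beta\ge1$ the minimax $L_1$ rate is $N^{-\beta/(1+\beta)}$, and piecewise polynomials reach it however large $\beta$ is ({\sc Korostelev} \& {\sc Tsybakov}~\cite{KorTsy}).\\

\noindent {\sc Bouchard} {\it et al}~\cite{BGIN} place a kernel at each $X_i$ and choose the weights by linear programming. For Lipschitz frontiers they obtain the rate $(\log N/N)^{1/4}$, and $(\log N/N)^{1/3}$ after capping the weights. Two later papers reach $(\log N/N)^{\beta/(1+\beta)}$ by changing the program. {\sc Girard} {\it et al}~\cite{GIN} treat $\beta\le1$ with an edge-corrected kernel and constraints on the first derivative. {\sc Nazin} \& {\sc Girard}~\cite{NazGir} treat periodic frontiers with $1<\beta\le2$, using constraints on the second derivative.\\

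\noindent We ask how fast the original estimate can be when the frontier is very smooth and the kernel is chosen as well as possible. For kernel density estimates, such limits are known. They come from the positivity of the kernel ({\sc Devroye} \& {\sc Penrod}~\cite{DevPen}) or from the edges of the domain ({\sc Bertin} {\it et al}~\cite{BEK}), and they rest on the bias of a convolution. That argument is not available here. The program is free to choose its weights, so it can undo the smoothing and add mass near the edges. With the Laplace kernel it does both.\\

\noindent There is nevertheless a barrier at $N^{-2/3}$. It holds for every kernel admitted in \cite{BGIN} with $K(0)>0$, for deterministic bandwidths $h\le1$ with $Nh/\log^5N\to\infty$, and with a lexicographic rule for ties. It appears on three fixed polynomials, so it is a property of the method and not of the statistical problem. When $h\to0$ and $f(0)\neq f(1)$, most of the usual kernels stop earlier, at $N^{-1/2}$. The Laplace kernel attains $N^{-2/3}$. For $1\le\beta\le2$ it also removes the logarithm from the rates of \cite{GIN,NazGir}, without edge correction, periodicity or extra constraints.\\

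\noindent Section~\ref{definition} recalls the estimates and discusses related work. The results are stated in Section~\ref{secmain} and illustrated in Section~\ref{examples}. Section~\ref{proofs} contains the proofs, and three elementary lemmas are left to the Appendix.

\section{Boundary estimates}\label{definition}

\subsection{The linear programming problem}

Write $C_f\triangleq\int_0^1f$ and $K_h(t)\triangleq h^{-1}K(t/h)$, and let $\|\cdot\|_1$ be the norm of $L_1[0,1]$. The estimate of \cite{BGIN} is
\begin{equation}\label{estimator}
\widehat f_N\triangleq K_h*\mu_N=\sum_{i=1}^N\alpha_iK_h(\cdot-X_i),
\qquad \mu_N\triangleq\sum_{i=1}^N\alpha_i\delta_{X_i},
\end{equation}
where, with $A_{ij}\triangleq K_h(X_i-X_j)$, the vector $\alpha$ solves
\begin{equation}\label{LP}
\min_\alpha\ \mathbf 1^T\alpha\qquad\text{subject to}\qquad A\alpha\ge Y,\quad\alpha\ge0 .
\end{equation}
If $K\ge0$ and $K(0)>0$, the solutions form a nonempty compact polytope. When there are several, we take the lexicographically smallest one, which is a vertex of the feasible set. The number of support vectors is
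$$
n_N\triangleq\mathrm{Card}\{i:\ \alpha_i>0\}.
$$
The modified estimate $\tilde f_N$ of \cite{BGIN} is obtained by adding the constraints $\alpha_i\le C_\alpha/N$, for a constant $C_\alpha$.

\subsection{Comparison with other results}

The barrier comes from two facts. An accurate estimate must have few support vectors (Proposition~\ref{PropSV}), and few translates centred in $[0,1]$ cannot be accurate (Proposition~\ref{PropApprox}).\\

\noindent The first fact is of a familiar type. See {\sc Efron}~\cite{Efron} for the vertices of a convex hull, and {\sc Garatti} \& {\sc Campi}~\cite{GarCam} for random convex programs. In (\ref{LP}) the sample supplies the variables as well as the constraints. We deal with this by a change of measure, like those used for stopping sets by {\sc Zuyev}~\cite{Zuyev}, followed by a sample compression bound ({\sc Floyd} \& {\sc Warmuth}~\cite{FloWar}).\\

\noindent The second fact seems to be new. It recalls the theorem of {\sc Korovkin}~\cite{Kor} that positive linear polynomial operators of degree $m$ cannot approximate all of $1,x,x^2$ within $o(m^{-2})$. Here, however, the weights and the centres may depend on the function in any way. {\sc Johnson}~\cite{John} showed that edges lower the approximation order of surface splines, and {\sc Hangelbroek}~\cite{Hang} restored that order in the disc by adding centres near the edge. Saturation for kernels of given Sobolev smoothness is studied by {\sc Wenzel}~\cite{Wen}. Our bound does not depend on the smoothness of the kernel, and no placement of the centres inside the interval avoids it. The identity behind it was suggested by the inversion of truncated convolutions from two particular solutions, due to {\sc Gohberg} \& {\sc Semencul}~\cite{GohSem}; see also {\sc Sakhnovich}~\cite{Sakh}.\\

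\noindent With the Laplace kernel, $\widehat f_N$ is a semiconcave envelope of the data. It is then close to the rolling-ball estimate of {\sc Hall} {\it et al}~\cite{HPT}, and our upper bound follows the usual analysis of envelope estimates \cite{KorTsy,ReiSel}.

\section{Main results}\label{secmain}

All frontiers are assumed to satisfy
\begin{itemize}
\item[A1.] $0<f_{\min}\le f\le f_{\max}<\infty$ on $[0,1]$,
\item[A2.] $f$ is Lipschitz on $[0,1]$.
\end{itemize}
The kernel does not depend on $N$ and satisfies
\begin{itemize}
\item[B1.] $K$ is even and nonnegative, and $K(0)>0$,
\item[B2.] $\int_\R K=1$,
\item[B3.] $K$ is Lipschitz, with constant $L_K$,
\item[B4.] $\int_\R t^2K(t)\,dt<\infty$.
\end{itemize}
These are the assumptions of \cite{BGIN}, together with $K(0)>0$, which is used in the proofs there. For the bandwidth we require
\begin{itemize}
\item[H.] $h=h_N\in(0,1]$ is deterministic and $Nh/\log^5N\to\infty$.
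\end{itemize}

\noindent Let $\bff=(f_1,f_2,f_3)^T$ be three frontiers. Let $\widehat f_{j,N}$ be the estimate computed from a sample under $f_j$, with the same $K$ and $h$ for $j=1,2,3$. The joint law of the three samples is arbitrary. Put
$$
r_N\triangleq\sum_{j=1}^3\frac{\|\widehat f_{j,N}-f_j\|_1}{C_{f_j}},\qquad
W(\bff)\triangleq\int_0^1\left|\frac{\det\big(\bff(0),\bff(t),\bff(1)\big)}{C_{f_1}C_{f_2}C_{f_3}}\right|^{1/3}dt .
$$

\begin{Theo}\label{Th1}
Assume B1--B4 and H.
\begin{itemize}
\item[(i)] If $h\to0$, then for any three frontiers in $C^2[0,1]$,
$$
\liminf_{N\to\infty}N^{2/3}r_N\ge W(\bff)/7\quad\mathrm{a.s.}
$$
\item[(ii)] For $\bff=(1,\,1+x,\,1+x^2)^T$, whether or not $h\to0$,
$$
\liminf_{N\to\infty}N^{2/3}r_N\ge c(K)>0\quad\mathrm{a.s.}
$$
\end{itemize}
\end{Theo}

\noindent The constant in (i) is the same for all kernels. By (ii) and Fatou's lemma, the maximal risk over any class containing the three polynomials is at least of order $N^{-2/3}$. The estimate therefore misses the minimax rate by a power of $N$ on every such H\"older class with $\beta>2$. Part (i) shows that the failure is typical.

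\begin{Coro}\label{Cor1}
Fix $K$ and $h\to0$ satisfying B1--B4 and H. Let $\mathcal S$ be the set of $C^2$ frontiers for which $N^{2/3}\|\widehat f_N-f\|_1\to0$ in probability. If some $f\in\mathcal S$ has $f(0)\ne f(1)$, then every element of $\mathcal S$ has the form $af(x)+bf(1-x)$.
\end{Coro}

\noindent For most kernels in common use the barrier comes sooner, and a single frontier reveals it. Consider the condition
\begin{itemize}
\item[B5.] $K$ has left and right derivatives everywhere, $K'_-\le K'_+$ with equality at $0$, and $\sup_t(1+t^2)|K'_\pm(t)|<\infty$.
\end{itemize}
Its main content is that $K$ has no concave corner.

\begin{Theo}\label{Th2}
Assume B1--B4, H and $h\to0$, and let $f(0)\ne f(1)$.
\begin{itemize}
\item[(i)] Under B5,
$$
\liminf_{N\to\infty}\frac{\|\widehat f_N-f\|_1}{\max\{h,\,1/(Nh)\}}>0\quad\mathrm{a.s.}
$$
In particular, $\liminf N^{1/2}\|\widehat f_N-f\|_1>0$ a.s.
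\item[(ii)] If $K$ has compact support, then $\liminf h^{-1}\|\tilde f_N-f\|_1>0$ a.s., along the $N$ for which the modified program is feasible.
\end{itemize}
\end{Theo}

\noindent For these kernels and frontiers, the term $h$ in Theorems 1 and 2 of \cite{BGIN} is thus necessary. The rates $(\log N/N)^{1/4}$ and $(\log N/N)^{1/3}$ cannot be improved at the bandwidths prescribed there.\\

\noindent A corner at the origin changes the picture. Let $\Sigma(1)$ be the set of all frontiers satisfying A1--A2. For $1<\beta\le2$, let $\Sigma(\beta)$ be the set of those whose derivative is H\"older with exponent $\beta-1$.

\begin{Theo}\label{Th3}
Let $K(t)=e^{-|t|}/2$ and $f\in\Sigma(\beta)$, $1\le\beta\le2$. There is $h_0=h_0(f)>0$ such that, for deterministic $h\le h_0$,
$$
\limsup_{N\to\infty}\varepsilon^{-1}(N)\|\widehat f_N-f\|_1<\infty\quad\mathrm{a.s.},
\qquad \varepsilon(N)\triangleq h^{2\beta/(2-\beta)}+(Nh)^{-2/3},
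$$
where the first term of $\varepsilon(N)$ is omitted if $\beta=2$.
\end{Theo}

\begin{Coro}\label{Cor2}
In Theorem~\ref{Th3}, take $h\asymp N^{-(2-\beta)/(2+2\beta)}$ with $h\le h_0$. Then
$$
\|\widehat f_N-f\|_1=O\big(N^{-\beta/(1+\beta)}\big)\quad\mathrm{a.s.}
$$
\end{Coro}

\noindent For $\beta=2$, a small constant $h$ gives the order in Theorem~\ref{Th1}(ii). Letting $h\to0$ slowly comes within any diverging factor of the order in Theorem~\ref{Th1}(i).\\

\noindent Theorem~\ref{Th1} rests on the next two statements. The second is deterministic, and its kernel may change freely with $N$.

\begin{Prop}\label{PropSV}
Under B1--B4 and H, almost surely for all large $N$,
$$
n_N\le 3N\|\widehat f_N-f\|_1/C_f+3\log N .
$$
\end{Prop}

\begin{Prop}\label{PropApprox}
Let $f_1,f_2,f_3\in C^2[0,1]$ be positive. Let $Q_N$ be continuous even probability densities converging weakly to $\delta_0$. Let $\mu_{1,N},\mu_{2,N},\mu_{3,N}$ be finite nonnegative measures carried by a set of $m_N$ points of $[0,1]$. If
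$$
e_N\triangleq\sum_{j=1}^3\|Q_N*\mu_{j,N}-f_j\|_1/C_{f_j}\to0,
$$
then $\displaystyle\liminf_{N\to\infty}\,(m_N+1)^2e_N\ge W(\bff)^3/32$.
\end{Prop}

\section{Examples}\label{examples}

\noindent{\bf Usual kernels.} The Gaussian, logistic, Epanechnikov, cosine, biweight and triweight kernels satisfy B5. On the frontier $1+x$, none of them beats $N^{-1/2}$ with any $h\to0$ satisfying H. The Laplace kernel with $h=1/\log N$ gives $(\log N/N)^{2/3}$. The simulations of \cite{BGIN} use a frontier with $f(0)=f(1)$, which is the case that Theorem~\ref{Th2} excludes.\\

\noindent{\bf The three polynomials.} For $\bff=(1,1+x,1+x^2)^T$ the determinant in $W(\bff)$ equals $t(1-t)$, and $W(\bff)/7>0.06$. The order in Proposition~\ref{PropApprox} is attained by piecewise linear interpolation, that is, by the triangular kernel on a regular grid. The restriction on the centres is essential. For small $h$, quadratic B-splines with nonnegative weights reproduce the three polynomials exactly once a few centres may lie outside $[0,1]$.\\

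\noindent{\bf Cases not covered.} We do not know whether the set $\mathcal S$ of Corollary~\ref{Cor1} can contain a frontier with $f(0)\ne f(1)$. Theorem~\ref{Th1} says nothing about data-driven bandwidths, or about non-sparse solutions that another tie-breaking rule might select. The corrected and periodized kernels of \cite{GIN,NazGir} are not of the form (\ref{estimator}).

\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants that depend only on the kernel and the frontiers, and may change from line to line. We use the numbers
$$
k_j\triangleq\max_{|t-j|\le2}K(t),\qquad j\in\mathbb Z,
$$
which are bounded in Lemma~\ref{LmTail} of the Appendix.

\subsection{Upper bound for $n_N$}

Put $\eta_N\triangleq(\log N/(Nh))^{1/4}$. Assumption H gives $\eta_N\log N\to0$.

\begin{lemma}\label{LmLocal}
Assume B1--B4 and H. Almost surely for all large $N$, we have $\mu_N(I)\le Ch$ for every interval $I$ of length $h$, hence $\mu_N[0,1]\le C$, and $\widehat f_N\ge f-C\eta_N$ on $[0,1]$.
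\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmLocal}.}

\step{1}Cut $[0,1]$ into $\lceil1/(\eta_N^3h)\rceil$ equal cells. For large $N$ there are at most $N$ of them. Above each cell, the strip $f(x)-6C_f\eta_N\le y\le f(x)$ has probability at least $3\eta_N^4h=3\log N/N$, so it is empty with probability at most $N^{-3}$. By the Borel--Cantelli lemma, almost surely for large $N$ every strip contains a sample point. We work on this event.

\step{2}Choose $\rho\in(0,1]$ and $\kappa>0$ with $K\ge\kappa$ on $[-\rho,\rho]$. Cut $[0,1]$ into equal intervals $J_l$ of length between $\rho h/2$ and $\rho h$. For large $N$, each $J_l$ contains some $X_{i_l}$.

Let $I$ have length $h$ and $\mu_N(I)=Mh>0$, and put $g_I=\sum_{X_i\in I}\alpha_iK_h(\cdot-X_i)$. Set the weights in $I$ to zero. Then, for each $l$, add the weight $h\kappa^{-1}\min\{f_{\max},\sup_{J_l}g_I\}$ at $X_{i_l}$. On $[0,1]$ the new function is at least
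$$
\widehat f_N-g_I+\min\{f_{\max},g_I\}\ge\min\{f_{\max},\widehat f_N\},
$$
so the new weights are feasible.

Let $j$ be the integer nearest to $(x_l-u)/h$, where $x_l$ and $u$ are the midpoints of $J_l$ and $I$. Then $\sup_{J_l}g_I\le Mk_j$, and each $j$ comes from a bounded number of $l$. Optimality and Lemma~\ref{LmTail} give
$$
M\le C\sum_j\min\{f_{\max},Mk_j\}\le CM^{2/3}.
$$
Hence $M\le C$.

\step{3}Let $|x-x'|\le sh$ with $s\le1$. Grouping the $X_i$ by the integer part of $(x-X_i)/h$, we get from step 2 and Lemma~\ref{LmTail}
$$
|\widehat f_N(x)-\widehat f_N(x')|\le C\sum_j\min\{L_Ks,k_j\}\le Cs^{1/3}.
$$
We conclude as in Lemma 2 of \cite{BGIN}. Given $x$, take a sample point in the strip above its cell, and $s=\eta_N^3$. Then $\widehat f_N(x)\ge Y_i-C\eta_N\ge f(x)-C\eta_N$.
\CQFD

\noindent We now record the form of a vertex. Let $V=\{i:\alpha_i>0\}$. Since $\alpha$ is a vertex, there is a set $T$ of $n_N$ tight constraints such that the submatrix $A_{TV}$ is invertible, and
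\begin{equation}\label{vertex}
\alpha_V=A_{TV}^{-1}Y_T .
\end{equation}
Given $X=(X_1,\dots,X_N)$, a further tight constraint would put $Y$ on one of finitely many hyperplanes. Almost surely, therefore, $T=\{i:\widehat f_N(X_i)=Y_i\}$.

\begin{lemma}\label{LmExp}
Let $u_i\triangleq\min\{1,\widehat f_N(X_i)/f(X_i)\}$. Then $E\big[2^{n_N}\prod_{i=1}^Nu_i\big]=1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmExp}.}
Condition on $X$. The matrix $A$ is then fixed, and the $Y_i$ are independent and uniform on $[0,b_i]$, where $b_i=f(X_i)$. For $T\subset\{1,\dots,N\}$, let $a(y_T)\in\R^N$ be the lexicographic minimizer of $(\mathbf1^T\alpha,\alpha_1,\dots,\alpha_N)$ under $\alpha\ge0$ and the constraints $(A\alpha)_i\ge y_i$, $i\in T$. Let $E_T$ be the set of $y_T\in\prod_{i\in T}[0,b_i]$ for which all these constraints indexed by $T$ are tight at $a(y_T)$.

Deleting slack constraints does not change the minimizer. Indeed, a short step towards a better point of the relaxed program would be feasible and better. So the set of tight constraints equals $T$ if and only if
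$$
Y_T\in E_T\qquad\text{and}\qquad Y_i<\big(Aa(Y_T)\big)_i\quad\text{for all } i\notin T .
$$
On this event $\alpha=a(Y_T)$, and all the $u_i$ are functions of $Y_T$. Integrating out the $Y_i$ with $i\notin T$, we see that this event contributes
$$
\int_{E_T}\ \prod_{i\notin T}u_i^2\ \prod_{i\in T}\frac{2y_i\,dy_i}{b_i^2}
$$
to the expectation. This is the probability of the same event when the $Y_i$ are independent with densities $2y/b_i^2$ on $[0,b_i]$. These probabilities sum to one over $T$.
\CQFD

\noindent\textbf{Proof of Proposition \ref{PropSV}.}

\step{1}Put $\ell=\log^+(f/\widehat f_N)$. By Lemma~\ref{LmExp}, Markov's inequality and the Borel--Cantelli lemma, almost surely for large $N$,
\begin{equation}\label{markov}
n_N\log2\le\sum_{i=1}^N\ell(X_i)+2\log N .
\end{equation}
By Lemma~\ref{LmLocal} we may also assume $\ell\le\tau_N$, where $\tau_N=C\eta_N$ is deterministic.

\step{2}Fix index sets $V,T$ of the same size $k\ge1$. When $A_{TV}$ is invertible, let $g_{V,T}$ be the combination with centres $X_V$ and weights (\ref{vertex}). Otherwise let $g_{V,T}=0$. Put $\ell_{V,T}=\min\{\tau_N,\log^+(f/g_{V,T})\}$, with value $\tau_N$ where $g_{V,T}\le0$. This function depends only on the points indexed by $V\cup T$.

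A variable $Z\in[0,1]$ satisfies $Ee^Z\le e^{2EZ}$. Condition on the points indexed by $V\cup T$ and apply this to $Z=\ell_{V,T}(X_i)/\tau_N$. With probability at least $1-N^{-4k}$,
$$
\sum_{i\notin V\cup T}\ell_{V,T}(X_i)\le\frac{2N}{C_f}\int_0^1\ell_{V,T}\,f+4k\tau_N\log N .
$$
There are at most $N^{2k}$ pairs of size $k$, and $\sum_{k\ge1}N^{-2k}\le2N^{-2}$. So, almost surely for large $N$, the inequality holds for all pairs.

\step{3}Apply it to the optimal pair, for which $\ell_{V,T}=\ell$ and $k=n_N$. The indices in $V\cup T$ contribute at most $2n_N\tau_N$ to the sum in (\ref{markov}). Also $\ell f\le e^{\tau_N}|f-\widehat f_N|$. Hence
$$
n_N\big(\log2-\tau_N(4\log N+2)\big)\le2e^{\tau_N}N\|\widehat f_N-f\|_1/C_f+2\log N .
$$
The result follows because $\tau_N\log N\to0$ and $2/\log2<3$.
\CQFD

\subsection{Lower bound for combinations of translates}

Let $\bmu=(\mu_1,\mu_2,\mu_3)^T$ be finite nonnegative measures on $[0,1]$, with masses $M_1,M_2,M_3$. For continuous $\bw:[0,1]\to\R^3$ and $t\in[0,1]$, define
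\begin{equation}\label{defDelta}
\Delta\bw(t)\triangleq\iint_{0\le u\le t<v\le1}\det\big(\bw(1+t-u-v),\,\bmu(du),\,\bmu(dv)\big).
\end{equation}
The determinant stands for
$\sum_\sigma\mathrm{sgn}(\sigma)\,w_{\sigma(1)}(1+t-u-v)\,\mu_{\sigma(2)}(du)\,\mu_{\sigma(3)}(dv)$.
On the domain of integration,
$$
0\le(1-v)+(t-u)\le1,
$$
so only the values of $\bw$ on $[0,1]$ are used. This is the step that needs the centres to lie in $[0,1]$.

\begin{lemma}\label{LmId}
For every continuous function $Q$ on $\R$, we have $\Delta(Q*\bmu)\equiv0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmId}.}
By definition,
$$
\Delta(Q*\bmu)(t)=\iiint_{u\le t<v}Q(1+t-s-u-v)\det\big(\bmu(ds),\bmu(du),\bmu(dv)\big).
$$
The function being integrated is symmetric in $(s,u,v)$, and the measure is antisymmetric. The part of the domain where $s\le t$ is invariant under the exchange of $s$ and $u$. The part where $s>t$ is invariant under the exchange of $s$ and $v$. Both parts therefore contribute zero.
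\CQFD

\begin{lemma}\label{LmFinite}
Let $Q$ be continuous, let $f_1,f_2,f_3\in C^2[0,1]$, and put $\epsilon_j=\|Q*\mu_j-f_j\|_1$. Suppose that $\bmu$ is carried by $m$ points. Let $I$ range over the open intervals into which they cut $(0,1)$, and put $a_I=\inf_I|\Delta(\bff'')|$. Then
\begin{equation}\label{finite}
\epsilon_1M_2M_3+\epsilon_2M_1M_3+\epsilon_3M_1M_2\ \ge\ \frac{\Big(\sum_Ia_I^{1/3}|I|\Big)^3}{32\,(m+1)^2}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmFinite}.}

\step{1}By Lemma~\ref{LmId}, $\Delta\bff=\Delta\bw$ with $\bw=\bff-Q*\bmu$. The terms of $\Delta\bw(t)$ that contain $w_1$ add up to
$$
\iint\big(\mathbf 1\{u\le t<v\}-\mathbf 1\{v\le t<u\}\big)\,w_1(1+t-u-v)\,\mu_2(du)\,\mu_3(dv).
$$
As $t$ moves between $u$ and $v$, the argument of $w_1$ moves between $1-v$ and $1-u$. So this function of $t$ has $L_1$ norm at most $\epsilon_1M_2M_3$. The same holds for $w_2$ and $w_3$. Thus $\|\Delta\bff\|_1$ is at most the left side of (\ref{finite}).

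\step{2}While $t$ stays in one interval $I$, the expression (\ref{defDelta}) is a finite sum over a fixed set of pairs $(u,v)$. Hence $(\Delta\bff)''=\Delta(\bff'')$ on $I$, and Lemma~\ref{LmConv} gives
$$
\|\Delta\bff\|_1\ge\frac1{32}\sum_Ia_I|I|^3 .
$$
There are at most $m+1$ intervals, so H\"older's inequality yields (\ref{finite}).
\CQFD

\noindent Let $\Delta_\infty$ be the operator (\ref{defDelta}) built on $\bmu(dx)=\bff(x)\,dx$.

\begin{lemma}\label{LmDet}
If $f_1,f_2,f_3\in C^2[0,1]$, then $\Delta_\infty(\bff'')(t)=\det\big(\bff(0),\bff(t),\bff(1)\big)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmDet}.}

\step{1}The number $\Delta_\infty\bff(t)$ is the integral of $\det(\bff(s),\bff(u),\bff(v))$ over
$$
\{(s,u,v)\in[0,1]^3:\ s+u+v=1+t,\ u\le t<v\}.
$$
The measure $du\,dv$ on this plane is invariant under permutations of the three coordinates. Splitting the domain as in Lemma~\ref{LmId} gives $\Delta_\infty\bff\equiv0$.

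\step{2}For $\bw\in C^1$, Leibniz's rule gives
$$
(\Delta_\infty\bw)'(t)=\Delta_\infty(\bw')(t)+\int_0^1\det\big(\bw(1-v),\bff(t),\bff(v)\big)\,dv .
$$
For $\bw=\bff$ the last integral changes sign under $v\mapsto1-v$, so it vanishes. Hence $\Delta_\infty(\bff')\equiv0$. Taking $\bw=\bff'$ and using the same substitution, we obtain
\begin{align*}
\Delta_\infty(\bff'')(t)&=-\int_0^1\det\big(\bff'(1-v),\bff(t),\bff(v)\big)\,dv\\
&=\frac12\int_0^1\frac{d}{dv}\det\big(\bff(1-v),\bff(t),\bff(v)\big)\,dv
=\det\big(\bff(0),\bff(t),\bff(1)\big).
\end{align*}
\CQFD

\noindent\textbf{Proof of Proposition \ref{PropApprox}.}
By Lemma~\ref{LmWeak}, $\mu_{j,N}\to f_j\,dx$ weakly on $[0,1]$. So $M_j\to C_{f_j}$, and the left side of (\ref{finite}) is $(1+o(1))\,C_{f_1}C_{f_2}C_{f_3}\,e_N$. Since $f_1>0$, we also have $\max_I|I|\to0$.

Let $\Delta_N$ be the operator built on the $\mu_{j,N}$, and extend $\bff''$ continuously to $\R$. Suppose $t_N\to t$. The integrands in $\Delta_N(\bff'')(t_N)$ are bounded, and they converge uniformly outside any neighbourhood of the lines $u=t$ and $v=t$. The product measures converge weakly to limits that do not charge these lines. So $\Delta_N(\bff'')(t_N)\to\Delta_\infty(\bff'')(t)$. As this holds for every such sequence, $\Delta_N(\bff'')\to\Delta_\infty(\bff'')$ uniformly.

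By Lemma~\ref{LmDet} and the convergence of Riemann sums,
$$
\sum_Ia_I^{1/3}|I|\to(C_{f_1}C_{f_2}C_{f_3})^{1/3}\,W(\bff).
$$
It remains to insert this in (\ref{finite}).
\CQFD

\subsection{Proof of Theorem \ref{Th1} and Corollary \ref{Cor1}}

\step{1}Fix an outcome for which Lemma~\ref{LmLocal} and Proposition~\ref{PropSV} hold for all three samples. Consider a subsequence along which $N^{2/3}r_N\to\lambda<\infty$, so that $r_N\to0$. The three weight measures are carried by $m_N\le3Nr_N+9\log N$ points. Hence, along the subsequence,
\begin{equation}\label{nine}
\limsup\,(m_N+1)^2r_N\le9\lambda^3 .
\end{equation}
If $h\to0$, Proposition~\ref{PropApprox} with $Q_N=K_h$ gives $288\lambda^3\ge W(\bff)^3$. Since $288<7^3$, this proves (i).

\step{2}For (ii), let $\mu_1,\mu_2,\mu_3$ be the three weight measures. Their masses are at most $C$ by Lemma~\ref{LmLocal}, and $M_1\ge\int_0^1\widehat f_{1,N}\ge1-r_N$. The measure $\nu=M_2\mu_1-M_1\mu_2$ has total mass zero. Put $F(t)=\nu[0,t]$. Since $\bff''=(0,0,2)^T$,
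$$
\Delta(\bff'')(t)=2\big(\mu_1[0,t]\,\mu_2(t,1]-\mu_2[0,t]\,\mu_1(t,1]\big)=2F(t).
$$
This is constant on each interval $I$ of Lemma~\ref{LmFinite}.

Let $\phi(x)=\sin(2\pi x)\mathbf 1\{0\le x\le1\}$. The function $K_h*\phi$ is $2\pi$-Lipschitz, so integration by parts gives
$$
2\pi\|F\|_1\ge\int(K_h*\phi)\,d\nu=\int_0^1\phi\,\big(M_2\widehat f_{1,N}-M_1\widehat f_{2,N}\big)=\frac{M_1}{2\pi}+o(1).
$$
As $|F|\le C$, it follows that $\sum_Ia_I^{1/3}|I|=\int_0^1|2F|^{1/3}\ge c$ for large $N$. Then (\ref{finite}) gives $(m_N+1)^2r_N\ge c$, and (\ref{nine}) gives $\lambda\ge c$. This proves (ii).

\step{3}Let $f,g\in\mathcal S$ with $f(0)\ne f(1)$, and put $f^*(x)=f(1-x)$. The reflection $X_i\mapsto1-X_i$ leaves $A$ unchanged, so $f^*\in\mathcal S$. For $\bff=(f,f^*,g)^T$ we thus have $N^{2/3}r_N\to0$ almost surely along a subsequence. By (i), $\det(\bff(0),\bff(t),\bff(1))=0$ for all $t$. Expand this determinant along its middle column. The coefficient of $g(t)$ is $f(1)^2-f(0)^2\ne0$, so $g$ is a linear combination of $f$ and $f^*$.
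\CQFD

\subsection{Lower bound at the edges}

The next lemma holds for arbitrary nonnegative weights.

\begin{lemma}\label{LmEdge}
Assume B1--B4 and $|K'(t)|\le C/(1+t^2)$ almost everywhere. Let $f(0)\ne f(1)$ and $h\to0$, and let $\mu_N$ be any finite nonnegative measures on $[0,1]$. Suppose that B5 holds or that
\begin{equation}\label{noatom}
\lim_{r\to0}\ \limsup_{N\to\infty}\ h^{-1}\mu_N\big([0,rh]\cup[1-rh,1]\big)=0 .
\end{equation}
Then $\liminf h^{-1}\|K_h*\mu_N-f\|_1>0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmEdge}.}
Put $g=K_h*\mu_N$, and suppose that $\|g-f\|_1=o(h)$ along a subsequence. All limits in $N$ are taken along it.

\step{1}Apply Lemma~\ref{LmWeak} with $\rho$ a fixed multiple of $h$. It gives $\mu_N(I)\le Ch$ for $|I|\le h$, and $\mu_N\to f\,dx$ weakly. Define the rescaled measures
$$
\nu^0_N(E)=h^{-1}\mu_N(hE),\qquad\nu^1_N(E)=h^{-1}\mu_N(1-hE).
$$
They are carried by $[0,\infty)$ and have bounded mass on unit intervals. Passing to a further subsequence, they converge vaguely to measures $\nu^0,\nu^1$ with the same properties.

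By the bound on $K'$, the functions $g(hs)=K*\nu_N^0(s)$ and $g(1-hs)=K*\nu_N^1(s)$ are uniformly Lipschitz in $s$. Since $\sum_jk_j<\infty$, they converge locally uniformly to $G_i=K*\nu^i$, $i=0,1$. The assumption $\|g-f\|_1=o(h)$ forces
\begin{equation}\label{flat}
G_i(s)=f(i)\qquad\text{for all }s\ge0 .
\end{equation}

\step{2}Fix $r\in(0,1)$. For a function $w$ on $\R$, put
$$
\partial w(u)=(rh)^{-2}\int_0^{rh}\big(w(u+s)-w(u-s)\big)\,ds .
$$
Since $K$ is even, $\partial K_h$ is odd. Therefore
\begin{equation}\label{odd}
\int\partial g\,d\mu_N=\iint\partial K_h(u-v)\,\mu_N(du)\,\mu_N(dv)=0 .
\end{equation}
Extend $f$ by $f(0)$ to the left and by $f(1)$ to the right. Then $\partial f=p*f'$, where $p$ is the triangular density on $[-rh,rh]$. The functions $p*\mu_N$ are bounded by $C/r$ and converge to $f$ against continuous test functions supported in $(0,1)$. They therefore converge against every function of $L_1[0,1]$, and
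\begin{equation}\label{energy}
\int\partial f\,d\mu_N=\int_0^1f'\cdot(p*\mu_N)\to\int_0^1f'f=\frac{f(1)^2-f(0)^2}2 .
\end{equation}

\step{3}On the other hand,
$$
\left|\int\partial(g-f)\,d\mu_N\right|\le(rh)^{-2}\int_{-rh}^{1+rh}|g(x)-f(x)|\ \mu_N[x-rh,x+rh]\,dx .
$$
The part over $[0,1]$ is at most $Cr^{-2}h^{-1}\|g-f\|_1$, which tends to zero. The part over $[-rh,0]$ is at most $r^{-1}\nu_N^0[0,r]\sup_{[-rh,0]}|g-f(0)|$, and similarly at the other edge. With (\ref{flat})--(\ref{energy}), this gives
\begin{equation}\label{balance}
\frac{|f(1)^2-f(0)^2|}2\le\sum_{i=0,1}\nu^i[0,r]\cdot\sup_{-r\le s\le0}\frac{|G_i(s)-G_i(0)|}{r}.
\end{equation}

\step{4}Let $r\to0$. In each term of (\ref{balance}) both factors are bounded, and the first tends to $\nu^i\{0\}$. We reach a contradiction by showing that one of the two tends to zero.

Under (\ref{noatom}), $\nu^i\{0\}=0$. Under B5, dominated convergence shows that $G_i$ has one-sided derivatives, with
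$$
(G_i)'_+(s)-(G_i)'_-(s)=\int(K'_+-K'_-)(s-u)\,\nu^i(du).
$$
If $K$ is differentiable everywhere, then $G_i'(0)$ exists and is zero by (\ref{flat}), so the second factor tends to zero. Otherwise $K'_+(a)>K'_-(a)$ for some $a>0$. At $s=a$ the left side vanishes by (\ref{flat}), and the integrand is nonnegative. Hence $\nu^i\{0\}=0$.
\CQFD

\subsection{Proof of Theorem \ref{Th2}}

\step{1}Under B5, Lemma~\ref{LmEdge} gives $\liminf h^{-1}\|\widehat f_N-f\|_1>0$. This proves (i) along the $N$ for which $h\ge N^{-1/2}$.

\step{2}Let $h<N^{-1/2}$. By Lemma~\ref{LmLocal}, there is a constant $R$ such that $\mu_N[0,1]\int_{|t|>R}K\le f_{\min}/4$ for large $N$. Let $U$ be the set of points of $[0,1]$ farther than $Rh$ from every atom of $\mu_N$. Then $\int_U\widehat f_N\le f_{\min}/4$.

If $n_N\le1/(4Rh)$, then $|U|\ge1/2$, and so $\|\widehat f_N-f\|_1\ge f_{\min}/4$. If $n_N>1/(4Rh)$, then Proposition~\ref{PropSV} gives $\|\widehat f_N-f\|_1\ge c/(Nh)$, because $h\log N\to0$. This proves (i).

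\step{3}By Chernoff's bound, H and the Borel--Cantelli lemma, the following holds almost surely for each rational $r>0$. For large $N$, at most $4Nrhf_{\max}/C_f$ of the $X_i$ lie in $[0,rh]\cup[1-rh,1]$. Weights bounded by $C_\alpha/N$ therefore satisfy (\ref{noatom}). A compactly supported Lipschitz kernel satisfies the bound on $K'$ in Lemma~\ref{LmEdge}, and (ii) follows.
\CQFD

\subsection{Proof of Theorem \ref{Th3}}

Let $N\ge27$ and $h\le1$. Almost surely the $X_i$ are distinct and lie in $(0,1)$. For the Laplace kernel, in the sense of distributions,
\begin{equation}\label{ode}
h^2\widehat f_N''=\widehat f_N-\mu_N,\qquad h|\widehat f_N'|\le\widehat f_N .
\end{equation}

\step{1}We show that $\alpha_i>0$ implies $\widehat f_N(X_i)=Y_i$. Suppose that the neighbours of $X_i$ in the sample are $X_i-ah$ and $X_i+bh$. Remove a small weight $s$ from $X_i$, and give these two neighbours the respective additional weights
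$$
\frac{s\,\sinh b}{\sinh(a+b)}\qquad\text{and}\qquad\frac{s\,\sinh a}{\sinh(a+b)} .
$$
Since $e^{\mp a}\sinh b+e^{\pm b}\sinh a=\sinh(a+b)$, the estimate is unchanged at every $X_j\ne X_i$. The total weight decreases, because $\sinh a+\sinh b<\sinh(a+b)$. If $X_i$ has only one neighbour, at distance $bh$, give that neighbour the weight $se^{-b}$, with the same effect. If constraint $i$ were slack, this would contradict optimality.

\step{2}Extend $f$ to $\R$, by constants if $\beta=1$ and by its tangents at $0$ and $1$ if $\beta>1$. Convolve it with a smooth even compactly supported density at scale $\eta$, and add $C\eta^\beta$. This gives a smooth function $G$ such that, on $[0,1]$,
$$
f\le G\le f+\gamma,\qquad\gamma=C\eta^\beta,\qquad|G'|\le C,\qquad|G''|\le C\eta^{\beta-2}.
$$
Take $\eta=(Bh)^{2/(2-\beta)}$ with a large constant $B$ if $\beta<2$, and $\eta=1/N$ if $\beta=2$. Then $\gamma\le C\varepsilon(N)$. For $h\le h_0$, both $h|G'|$ and $h^2|G''|$ are at most $f_{\min}\le G$.

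\step{3}We show that $w=\widehat f_N-G\le0$ on $[0,1]$. Suppose that $w$ has a positive maximum at $x_0$. By step 1, $x_0$ is not an atom of $\mu_N$. If $0<x_0<1$, then (\ref{ode}) gives $h^2w''(x_0)\ge w(x_0)>0$, which is impossible. If $x_0=0$, all centres lie to its right, so $h\widehat f_N'(0)=\widehat f_N(0)$ and $hw'(0)\ge w(0)>0$. This is also impossible, and the case $x_0=1$ is symmetric.

In particular $\widehat f_N\le C$. By (\ref{ode}), $|w'|\le C/h$ and $w''\le C/h^2$ on $(0,1)$.

\step{4}Cut $[0,1]$ into $q=\lceil(N/h^2)^{1/3}\rceil$ equal closed cells $I_j$. Let $d_j=\min_{I_j}(f-\widehat f_N)_+$ be attained at $x_j$, so that $w(x_j)\ge-d_j-\gamma$. For $1<j<q$, the upper bound on $w''$ between $x_{j-1}$ and $x_{j+1}$ gives
$$
w\ge-d_{j-1}-d_{j+1}-\gamma-C(qh)^{-2}\qquad\text{on }I_j .
$$
On the two extreme cells, $w\ge-d_j-\gamma-C/(qh)$. Since $w\le0$ and $h\le1$, integration yields
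\begin{equation}\label{laplace}
\|\widehat f_N-f\|_1\le\gamma+\|w\|_1\le2\gamma+\frac{C}{(qh)^2}+\frac2q\sum_{j=1}^qd_j .
\end{equation}

\step{5}Suppose that $\sum_jd_j\ge4q^2C_f/N$. Then there are integers $l_j\ge0$ with sum $3q$ such that $t_j\triangleq l_jqC_f/N\le d_j$. The strips $\{x\in I_j,\ f(x)-t_j<y\le f(x)\}$ then lie in $S$ and contain no sample point. For a fixed vector $(l_j)$ this has probability at most $e^{-3q}$. There are at most $16^q$ such vectors.

Since $16<e^3$ and $q\ge N^{1/3}$, the Borel--Cantelli lemma applies. Almost surely for large $N$, the last term of (\ref{laplace}) is at most $8C_fq/N$. Both $q/N$ and $(qh)^{-2}$ are at most $2(Nh)^{-2/3}$, which proves the theorem. Corollary~\ref{Cor2} follows by substitution.
\CQFD

\section{Appendix}

\begin{lemma}\label{LmTail}
Under B1--B4, $\sum_jk_j<\infty$, and $\sum_j\min\{s,k_j\}\le Cs^{1/3}$ for all $s>0$.
\end{lemma}

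\noindent\textbf{Proof of Lemma \ref{LmTail}.}
The graph of $K$ lies above a triangle of height $k_j$ and slopes $\pm L_K$, whose apex is within distance $2$ of $j$. Its area $k_j^2/L_K$ is at most one, so its base lies within $2+L_K^{-1/2}$ of $j$. Hence
$$
\sum_j(1+j^2)k_j^2\le C\int_\R(1+t^2)K(t)\,dt<\infty .
$$
By the Cauchy--Schwarz inequality, $\sum_jk_j\le C$ and $\sum_{|j|>R}k_j\le CR^{-1/2}$ for $R\ge1$. The first bound settles the case $s\ge1$. For $s<1$, the sum is at most $3Rs+CR^{-1/2}$, and we take $R=s^{-2/3}$.
\CQFD

\begin{lemma}\label{LmWeak}
Let $\mu$ be a finite nonnegative measure on $[0,1]$, and let $Q$ be an even probability density with $\int_0^\rho Q\ge1/4$ for some $\rho\le1/2$. Then, for every interval $I$,
\begin{equation}\label{mass}
\mu(I)\le4f_{\max}(|I|+2\rho)+4\|Q*\mu-f\|_1 .
\end{equation}
If even probability densities $Q_N$ converge weakly to $\delta_0$ and such measures $\mu_N$ satisfy $\|Q_N*\mu_N-f\|_1\to0$, then $\mu_N\to f\,dx$ weakly on $[0,1]$.
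\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmWeak}.}
For each $u\in[0,1]$, one of $[u-\rho,u]$ and $[u,u+\rho]$ lies in $[0,1]$. So the integral of $Q*\mu$ over the $\rho$-neighbourhood of $I$ in $[0,1]$ is at least $\mu(I)/4$. This gives (\ref{mass}).

In the second statement we may take $\rho=\rho_N\to0$. By (\ref{mass}), the masses are bounded and no weak limit point has an atom. If $\phi$ is continuous with support in $(0,1)$, then $Q_N*\phi\to\phi$ uniformly, and
$$
\int\phi\,d\mu_N=\int_0^1\phi\cdot(Q_N*\mu_N)+o(1)\to\int_0^1\phi f .
$$
Every limit point is therefore $f\,dx$.
\CQFD

\begin{lemma}\label{LmConv}
If $w$ is $C^2$ on a bounded open interval $I$ and $|w''|\ge a$ there, then $\int_I|w|\ge a|I|^3/32$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LmConv}.}
By passing to compact subintervals, rescaling and changing the sign, we may assume $I=[0,1]$ and $w''\ge a>0$. Let $b''$ equal $-1$ on $[1/4,3/4]$ and $+1$ elsewhere, with $b(0)=b'(0)=0$. Then $b\ge0$, $b(1)=b'(1)=0$ and $\int_0^1b=1/32$. Hence $\int|w|\ge\int wb''=\int w''b\ge a/32$.
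\CQFD

\begin{thebibliography}{xx}

\bibitem{BEK} Bertin, K., El Kolei, S. and Klutchnikoff, N. (2018)
Adaptive density estimation on bounded domains. arXiv:1810.11107.

\bibitem{BGIN} Bouchard, G., Girard, S., Iouditski, A. and Nazin, A. (2011)
Linear programming problems for frontier estimation. arXiv:1103.5925.

\bibitem{DevPen} Devroye, L. and Penrod, C.S. (1984)
Distribution-free lower bounds in density estimation.
{\em The Annals of Statistics}, {\bf 12}, 1250--1262.

\bibitem{Efron} Efron, B. (1965)
The convex hull of a random set of points. {\em Biometrika}, {\bf 52}, 331--343.

\bibitem{FloWar} Floyd, S. and Warmuth, M. (1995)
Sample compression, learnability, and the Vapnik--Chervonenkis dimension.
{\em Machine Learning}, {\bf 21}, 269--304.

\bibitem{GarCam} Garatti, S. and Campi, M.C. (2022)
Risk and complexity in scenario optimization.
{\em Mathematical Programming}, {\bf 191}, 243--279.

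\bibitem{Geff} Geffroy, J. (1964)
Sur un probl\`eme d'estimation g\'eom\'etrique.
{\em Publications de l'Institut de Statistique de l'Universit\'e de Paris}, {\bf XIII}, 191--200.

\bibitem{GIN} Girard, S., Iouditski, A. and Nazin, A. (2011)
Linear programming problems for $L_1$-optimal frontier estimation. arXiv:1103.5913.

\bibitem{GohSem} Gohberg, I. and Semencul, A. (1972)
On the inversion of finite Toeplitz matrices and their continuous analogs.
{\em Matematicheskie Issledovaniya}, {\bf 7}(2), 201--223.

\bibitem{HPT} Hall, P., Park, B.U. and Turlach, B.A. (2002)
Rolling-ball method for estimating the boundary of the support of a point-process intensity.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 38}, 959--971.

\bibitem{Hang} Hangelbroek, T. (2008)
Error estimates for thin plate spline approximation in the disk.
{\em Constructive Approximation}, {\bf 28}, 27--59.

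\bibitem{John} Johnson, M.J. (1998)
A bound on the approximation order of surface splines.
{\em Constructive Approximation}, {\bf 14}, 429--438.

\bibitem{KorTsy} Korostelev, A.P. and Tsybakov, A.B. (1993)
{\em Minimax theory of image reconstruction.}
Lecture Notes in Statistics, {\bf 82}, Springer-Verlag, New York.

\bibitem{Kor} Korovkin, P.P. (1960)
{\em Linear operators and approximation theory.} Hindustan Publishing, Delhi.

\bibitem{NazGir} Nazin, A. and Girard, S. (2014)
$L_1$-optimal linear programming estimator for periodic frontier functions with H\"older continuous derivative. arXiv:1409.6230.

\bibitem{ReiSel} Rei{\ss}, M. and Selk, L. (2014)
Efficient estimation of functionals in nonparametric boundary models. arXiv:1407.4229.

\bibitem{Sakh} Sakhnovich, L.A. (1996)
{\em Integral equations with difference kernels on finite intervals.} Birkh\"auser, Basel.

\bibitem{Wen} Wenzel, T. (2026)
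Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

\bibitem{Zuyev} Zuyev, S. (1999)
Stopping sets: Gamma-type results and hitting properties.
{\em Advances in Applied Probability}, {\bf 31}, 355--366.

\end{thebibliography}
\end{document}
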